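# Looped Transformers with Layer Normalization Provably Leave the Power Method and Learn Chebyshev Acceleration

Claude

*Autonomous unpublished manuscript*

## Abstract

When several algorithms solve a task, which one does a trained transformer run? Wu, Zhang and Cao (2026) proved that a looped linear attention layer with layer normalization (LN), trained for principal component prediction from one particular initialization, converges to the power method. We show that this outcome is fragile, and we determine what replaces it. We study a block of $k$ two-head layers with LN, looped $m$ times and trained end to end. Their initialization lies in an invariant family of weights of dimension $4k$. From generic starting points in an explicit region of this family, gradient descent converges to finite weights whose error is at most a polynomial factor times $T_k(1+2\gamma)^{-2m}$. Here $T_k$ is the Chebyshev polynomial and $\gamma$ measures the spectral separation of the training data. This rate is optimal in the family for all $k$ and $m$. It lowers the required depth from order $1/\gamma$ to order $1/\sqrt\gamma$, up to logarithms. We also show that a second head of size $\delta$ turns the power method into a plateau that ends after $\Theta(\log^2(1/\delta))$ steps. The proofs rest on a conservation law created by LN and on an alternation argument that controls every second-order stationary point that training can reach.

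## 1 Introduction

One way to understand a transformer is to identify the algorithm that training puts into it. Ahn et al. (2023), Zhang et al. (2024) and Gatmiry et al. (2024) did this for in-context regression, where linear attention learns preconditioned gradient descent. Wu et al. (2026) brought LN into this theory. They trained a looped layer to predict a principal component and proved that its weights diverge while its output approaches the power method. They interpreted this as an algorithmic implicit bias of gradient descent.

The power method is slow. At relative spectral gap $\gamma$ it needs about $1/\gamma$ iterations, whereas Chebyshev and Lanczos methods need about $1/\sqrt\gamma$. Moreover, the result of Wu et al. concerns a single trajectory of a loop that contains one layer, while practical looped models repeat a block of several different layers (Geiping et al., 2025). This leaves open whether gradient descent prefers the slow algorithm or finds acceleration when the architecture allows it. We show that it finds acceleration, at the best rate that the length of the block permits.

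**Contributions.** Our results are as follows.

- We prove an end-to-end training guarantee for any number $k$ of distinct layers and any number $m$ of loops. The trained model attains the rate of restarted Chebyshev iteration (Theorems 4.1 and 4.2). It receives no spectral bounds and no intermediate supervision. On sufficiently rich data its layers learn the Chebyshev nodes themselves (Theorem 4.5).
- We show that the power method is a transient stage of training once an arbitrarily small second head is present, and we compute how long it lasts, including the leading constant (Theorem 4.3). Matching lower bounds give the exact cost of weight sharing in the convergence rate (Theorem 4.4).
- We find a conserved quantity, due to LN, that keeps the weights bounded. It is infinite at the initialization of Wu et al., which is why their weights can diverge. Our loss can have suboptimal local minima, so we bound the error at all reachable second-order stationary points directly.

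**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $[k]=\{1,\dots,k\}$. The Chebyshev polynomial $T_k$ is defined by $T_k(\cos t)=\cos kt$. Positive constants $c,C$ may change from line to line.

## 2 Related Works

**Optimization of transformers.** The closest work is Wu et al. (2026). We use their embedding, their normalization and their symmetry argument for reducing matrices to scalars. Zhang and Cao (2026) analyzed a layer that learns normalized gradient descent, and Yang et al. (2026) analyzed a looped layer trained for graph connectivity. These works, like Gatmiry et al. (2024), train one shared layer. Huang et al. (2026) obtained a Chebyshev rate for a linear-attention optimizer. They train one round at a time on a risk that is quadratic in that round's scores, whereas we train all layers jointly through LN. Other links between attention and eigenvector computation appear in He et al. (2025), Maulen-Soto and Boyer (2026), and Li and Altafini (2026).

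**Polynomial acceleration.** Chebyshev filtering for eigenvectors goes back to Flanders and Shortley (1950); see Saad (2011). The order $1/\sqrt\gamma$ is optimal for matrix-vector methods in high dimension (Simchowitz et al., 2018). For quadratic minimization, Takabe and Wadayama (2020) observed numerically that learned step sizes resemble Chebyshev steps, and Pedregosa and Scieur (2020) characterized average-case optimal polynomials. The algorithm in our theorems is thus classical. The new statement is that end-to-end training of a normalized transformer finds it.

**Conservation laws.** That scaling symmetries yield conserved quantities of gradient flow is well known (Du et al., 2018; Arora et al., 2019; Kunin et al., 2021). Our law is of this kind, with a logarithmic term that comes from the residual connection.

## 3 Preliminaries

### 3.1 Principal Component Prediction

A prompt consists of a data matrix $X\in\mathbb R^{d\times n}$, with $d\ge3$, and a query $a\in\mathbb R^d$. Let $S=XX^\top$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and orthonormal eigenvectors $u_1,\dots,u_d$. Fix $0\le\alpha<\beta<b\le n$ and put
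$$\gamma=\frac{b-\beta}{\beta-\alpha}.$$

**Definition 3.1.** The principal subspace is $\mathcal V(X)=\operatorname{span}\{u_j:\lambda_j>\beta\}$, and $\Pi$ is the orthogonal projector onto it. The error of a unit vector $y$ is $\sin^2\phi=\|y-\Pi y\|^2$, where $\phi$ is the angle between $y$ and $\mathcal V(X)$.

This is the usual gap-free form of the problem (Allen-Zhu and Li, 2016). It is the task of Wu et al. whenever $\lambda_1$ is the only eigenvalue above $\beta$.

**Assumption 3.2.** The training distribution of $(X,a)$ satisfies the following.

- (A1) The query and the columns of $X$ have unit norm.
- (A2) $(PX,Pa)$ has the same law as $(X,a)$ for every orthogonal $P$.
- (A3) For some $\kappa>0$, almost surely $\lambda_d\ge\alpha$ and $\sum_{\lambda_j\ge b}\langle a,u_j\rangle^2\ge\kappa$.

Both the large and the small eigenvalues may be random, and eigenvalues may lie between $\beta$ and $b$. Any finite training set satisfying (A1) and (A3) qualifies once it is augmented by random rotations.

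**Example 3.3.** Let $X$ have unit columns and a rotation-invariant law, with $\alpha\le\lambda_d\le\lambda_2\le\beta<b\le\lambda_1$ almost surely. Draw $a$ uniformly from the sphere, conditioned on $\langle a,u_1\rangle^2\ge\kappa$, where $0<\kappa<1$. The conditioning discards a fraction at most $\sqrt{d\kappa}$ of the queries.

### 3.2 Transformer Architecture

**Self-attention layer.** The input and the two-head layer are
$$E=\begin{pmatrix}X&0\\0&a\end{pmatrix},\qquad \mathrm{TF}(E)=\mathrm{LN}\Big(E+\sum_{j=1}^2V^jEE^\top W^jE\Big),$$
where $V^j,W^j\in\mathbb R^{2d\times2d}$ and LN divides each column by its norm.

**Looped block.** A block consists of $k$ layers with separate weights. It is applied $m$ times, so the depth is $L=km$. The prediction $y$ is the lower half of the last output column. The case $m=1$ has no weight sharing. The model of Wu et al. is the case $k=1$ with the second head equal to zero.

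**Initialization.** Let $\mathcal M$ be the family of weights in which layer $i$ has the form
$$V^1=\begin{pmatrix}0&0\\v_iI&0\end{pmatrix},\quad W^1=\begin{pmatrix}0&w_iI\\0&0\end{pmatrix},\quad V^2=\begin{pmatrix}0&0\\0&\bar v_iI\end{pmatrix},\quad W^2=\begin{pmatrix}0&0\\0&\bar w_iI\end{pmatrix}.$$
The first head lets the query attend to the data, and the second lets it attend to itself. We identify $\mathcal M$ with $\mathbb R^{4k}$ through $\theta_i=(v_i,w_i,\bar v_i,\bar w_i)$, and set
$$\rho_i=v_iw_i,\qquad \mu_i=1+\bar v_i\bar w_i,\qquad \sigma_i=-\mu_i/\rho_i\quad(\rho_i\ne0).$$
We call $\sigma_i$ the *shift* of layer $i$. The admissible initializations form the open set
$$\mathcal U=\big\{\theta:\ \mu_i+\rho_i\lambda>0\text{ for all }\lambda\in[\beta,n],\ \ v_i^2\ne w_i^2,\ \ \bar v_i^2\ne\bar w_i^2,\ \text{ for all }i\in[k]\big\}.$$
It contains almost every point with $n|v_iw_i|+|\bar v_i\bar w_i|<1$ for all $i$. In particular, it contains almost every point of $\mathcal M$ near the origin or near the initialization $\theta_i=(1,0,0,0)$ of Wu et al.

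On $\mathcal M$, the single head $(V^1+V^2,W^1+W^2)$ computes the same output. All our results also hold for this one-head model if only its four active blocks are trained.

## 4 Main Result

We first state the training guarantee. We then compare the learned algorithm with the power method, and finally identify its shifts.

### 4.1 Looped Transformer Learns Chebyshev Acceleration

We train all entries of all weight matrices by population gradient descent with step size $\eta$, on one of the losses
$$\mathcal L_{\log}=\mathbb E\big[-\log\|\Pi y\|^2\big],\qquad \mathcal L_{\rm sq}=\mathbb E\|y-\Pi y\|^2.$$
The second is the loss of Wu et al. For unit vectors, the two integrands agree to first order in the error. Define
$$T=T_k(1+2\gamma),\qquad B_{k,m}=60\,k^6\,(1+1/\gamma)^3\,\kappa^{-2}\;T^{-2m}.$$

**Theorem 4.1.** *Suppose Assumption 3.2 holds. Let $k,m\ge1$ and let $K\subset\mathcal U$ be compact. There is $\eta_0>0$ such that, for each $0<\eta\le\eta_0$ and Lebesgue-almost every initialization in $K$, gradient descent on $\mathcal L_{\log}$ has the following properties.*

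1. ***Structure.*** *The weights stay in $\mathcal M$, and the output is*
$$y=\frac{q(S)^ma}{\|q(S)^ma\|},\qquad q(\lambda)=\prod_{i=1}^k(\mu_i+\rho_i\lambda).\tag{1}$$
2. ***Convergence.*** *The weights converge to a finite limit. Unless the limit has zero error, its shifts are $k$ distinct points of $(\alpha,\beta)$.*
3. ***Acceleration.*** *The limit satisfies $\mathbb E\sin^2\phi\le B_{k,m}$.*

The proof is in Appendix A. A layer performs a power iteration when its shift is zero. By part 2, no layer of the limit does so unless the task is solved exactly.

Restarted Chebyshev iteration of degree $k$, when given $\alpha$ and $\beta$, has error of order $T^{-2m}$ after $m$ cycles. Part 3 gives the same rate with a prefactor independent of $m$. Since $T=\cosh(2k\operatorname{arsinh}\sqrt\gamma)$, for $\gamma,\epsilon\le1$ the trained model has error at most $\epsilon$ once
$$L\ \ge\ C\max\Big\{\frac1{k\gamma},\frac1{\sqrt\gamma}\Big\}\log\frac{2k}{\gamma\kappa\epsilon},$$
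where $C$ is an absolute constant. Thus $k$ distinct layers divide the required depth by $k$, until the order $1/\sqrt\gamma$ is reached.

Gradient descent is continuous in the full weight space near these trajectories. Hence an open set of unstructured initializations also reaches error at most $2B_{k,m}$ at some finite time.

The loss can have suboptimal local minima. Take $k=1$, $n=5$ and $[\alpha,\beta]=[0,2]$. With probability $1/3$ use the spectrum $(2+2\gamma,2,1-2\gamma)$ and $a\propto u_1+u_2$. Otherwise use $(4,1,0)$ and $a\propto u_1+u_3$. Then
$$\mathcal L_{\log}=\tfrac13\log\Big(1+\Big(\frac{2-\sigma}{2+2\gamma-\sigma}\Big)^{2m}\Big)+\tfrac23\log\Big(1+\Big(\frac{\sigma}{4-\sigma}\Big)^{2m}\Big).$$
For fixed $m$ and small $\gamma$, there are local minima near $\sigma=0$ and $\sigma=2$, with values near $\frac13\log2$ and $\frac23\log2$. Our proof therefore does not go through global optimality.

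The guarantee extends to the squared loss when the number of loops is large. Let $\Sigma$ denote the support of the law of $(\lambda_1,\dots,\lambda_d)$.

**Theorem 4.2.** *Parts 1 and 2 of Theorem 4.1 also hold for $\mathcal L_{\rm sq}$. In Example 3.3 with $\Sigma$ connected, there is $m_0$, depending only on $k$ and the data model, such that the following holds. If $m\ge m_0$ and the initial loss is at most $1-\kappa/2$, then the limit satisfies $\mathbb E\sin^2\phi\le B_{k,m}/\kappa$.*

The proof is in Appendix B. The condition on the initial loss holds near the origin and near the initialization of Wu et al., since $y=a$ at both points.

### 4.2 Comparison with the Power Method

We now use the data model, target and loss of Wu et al. Let $X$ have unit columns and a rotation-invariant law, with $\lambda_1>\lambda_d\ge\underline\lambda>0$ almost surely. Let $a$ be uniform and independent of $X$, and let $\Pi$ project onto the eigenspace of $\lambda_1$. Assumption (A3) is not needed here. Write $\mathcal L^{(\infty)}_L$ for the squared loss of $L$ power iterations, and $\Upsilon_1>0$ for the constant in their main theorem, which is recalled in Appendix C.

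**Theorem 4.3.** *In this setting, let $k=1$ and $0<\eta\le d/(2Ln)$, and run gradient descent on $\mathcal L_{\rm sq}$ from $\theta=(1,0,\delta,0)$. Put*
$$t_\delta=\frac{d}{\eta\Upsilon_1}\log^2(1/\delta).$$
*The following hold as $\delta\downarrow0$.*

1. ***Plateau.*** *For fixed $\epsilon\in(0,1/2)$, the shift tends to $0$ uniformly over steps $\epsilon t_\delta\le t\le(1-\epsilon)t_\delta$. On this range the model tends to the power method.*
2. ***Escape.*** *The shift first reaches $\underline\lambda/2$ at step $(1+o(1))t_\delta$. The loss at that step is at most $\mathcal L_L^{(\infty)}-c$, with $c>0$ independent of $\delta$.*

The proof is in Appendix C. The case $\delta=0$, where the plateau never ends, is the theorem of Wu et al. The next result shows that the rate in Theorem 4.1 is optimal in $\mathcal M$, and that a gap in each individual prompt is not enough for acceleration.

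**Theorem 4.4.** *The following hold for all weights in $\mathcal M$ at which the output is defined almost surely.*

1. ***Optimality.*** *For every $k$ and $\gamma$, there is an instance of Example 3.3 with $d=n=k+2$ and $\kappa=1/(16d)$ on which $\mathbb E\sin^2\phi\ge T^{-2m}/8$ for all $m$.*
2. ***Need for a common threshold.*** *For $0<\gamma\le0.1$, let $d=n=3$, let $\lambda_1$ be uniform on $[1.2,1.4]$, and let $\lambda_2=\lambda_1-\gamma$. With an independent uniform query and target $\operatorname{span}\{u_1\}$, we have $\mathbb E\sin^2\phi\ge1/34$ whenever $L\le c/(\gamma\log(1/\gamma))$, for an absolute constant $c$.*

The proof is in Appendix D. Within $\mathcal M$, the depth $1/\gamma$ of a one-layer loop is therefore forced by weight sharing.

### 4.3 Out-of-distribution Performance of Looped Models

Let $\ell(x)=\frac{\alpha+\beta}2+\frac{\beta-\alpha}2x$, and let $\zeta_j=\ell(\cos(j\pi/k))$ for $0\le j\le k$.

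**Theorem 4.5.** *In Example 3.3, suppose that for each $j$ the support $\Sigma$ contains a spectrum with $\lambda_1=b$ and with $\zeta_j$ as an eigenvalue. Fix $k$. For each large $m$, take any limit given by Theorem 4.1 or Theorem 4.2.*

1. ***Learned shifts.*** *As $m\to\infty$, the shifts converge, up to ordering, to the Chebyshev nodes $\ell\big(\cos\frac{(2i-1)\pi}{2k}\big)$, $i\in[k]$.*
2. ***Test error.*** *Fix $\epsilon>0$ and let $m$ be large enough. Take any test matrix with unit columns and spectrum in $[\alpha,\beta]\cup[b,\infty)$, and any unit query at angle $\phi_0<\pi/2$ from its principal subspace. After any number $m'$ of loops,*
$$\tan\phi\le\Big(\frac{1+\epsilon}{T}\Big)^{m'}\tan\phi_0.$$

The proof is in Appendix E.

## 5 Conclusions and Limitations

In the model studied here, gradient descent selects an accelerated eigenvector algorithm. LN keeps the weights bounded, training separates the shifts of the layers, and stationarity then forces the Chebyshev rate.

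Several limitations remain. Attention is linear, gradients are exact, and the initialization is generic only within $\mathcal M$. Theorem 4.1 gives no explicit bound on $\eta_0$ or on the training time. Optimality is relative to $\mathcal M$, and transformers that rewrite their data tokens may run faster, higher-order methods (Fu et al., 2024). Finally, we do not analyze the perturbed one-head model with all of its blocks trained.

## A Proof of Theorem 4.1

The proof has four steps.

1. We reduce training to dynamics on $\mathcal M$ (Lemmas A.1 and A.2).
2. We use conservation laws to prove convergence to a second-order stationary point (Lemmas A.3 and A.4).
3. We show that the limiting shifts are distinct (Lemma A.5).
4. We bound the error by an alternation argument (Lemmas A.6 and A.7).

All the lemmas apply to both losses. By (A1), the spectrum of $S$ lies in $[0,n]$. Let
$$\mathcal D=\{\theta:\mu_i+\rho_i\lambda>0\text{ for all }\lambda\in[b,n]\text{ and }i\in[k]\}\supset\mathcal U.$$
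For a prompt and a polynomial $q$, put
$$\nu=\sum_j\langle a,u_j\rangle^2\delta_{\lambda_j},\qquad N=\int_{[\alpha,\beta]}q^{2m}\,d\nu,\qquad Z=\int_{(\beta,n]}q^{2m}\,d\nu.$$
Let $\psi(x)=\log(1+x)$ for $\mathcal L_{\log}$ and $\psi(x)=x/(1+x)$ for $\mathcal L_{\rm sq}$. In both cases $0<\psi'\le1$ on $[0,\infty)$.

**Lemma A.1.** *On $\mathcal D$, formula (1) holds and the loss $\mathcal L(\theta)=\mathbb E\psi(N/Z)$ is real analytic. A gradient step on all weights maps $\theta\in\mathcal D$ to the point $\theta-h\nabla\mathcal L(\theta)$ of $\mathcal M$, where $h=\eta/d$.*

*Proof.* Suppose the input of layer $i$ is $E=\operatorname{diag}(X,y)$ with $\|y\|=1$. Then $EE^\top=\operatorname{diag}(S,yy^\top)$. Both $W^1$ and $W^2$ annihilate the data tokens, so these tokens do not change. The two heads add $\rho_iSy$ and $\bar v_i\bar w_iy$ to the query. Induction gives (1), and hence $\tan^2\phi=N/Z$.

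By (A3), $Z$ and all LN denominators are bounded away from zero, uniformly over prompts and locally uniformly on $\mathcal D$. So the loss is smooth in the full weight space near $\mathcal D$, and we may differentiate under the expectation. Also, $N$ and $Z$ are polynomials in $\theta$ with uniformly bounded coefficients. Thus $\psi(N/Z)$ has a bounded holomorphic extension to a complex neighborhood of each point of $\mathcal D$ that does not depend on the prompt. This proves analyticity.

The active blocks of head $j$ are $V^j_{2j}$ and $W^j_{j2}$. Perturb only the other blocks. We claim that the first variation $\dot E$ has zero diagonal blocks after every layer.

The matrix $EE^\top W^jE$ is supported on block $(j,2)$, so $\dot V^jEE^\top W^jE$ is supported on block $(1,2)$. Similarly, $V^jEE^\top\dot W^jE$ is supported on block $(2,1)$. The terms linear in an off-diagonal $\dot E$ are off-diagonal, because $V^j$ and $W^j$ are either both diagonal or both off-diagonal as block matrices. An off-diagonal variation of a column is orthogonal to that column, so the derivative of LN only rescales it. This proves the claim. The output is a diagonal block, so all inactive gradients vanish.

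By (A2), the loss is unchanged when every block is conjugated by the same orthogonal matrix. At a point of $\mathcal M$, each gradient block therefore commutes with all orthogonal matrices, and is a multiple of $I$. Its trace is the corresponding partial derivative of $\mathcal L(\theta)$, which gives the factor $1/d$. ∎

Define two positive measures,
$$\omega_-=\mathbb E\Big[\frac{\psi'(N/Z)}{Z}\,q^{2m}\,\nu|_{[\alpha,\beta]}\Big],\qquad \omega_+=\mathbb E\Big[\frac{\psi'(N/Z)N}{Z^2}\,q^{2m}\,\nu|_{(\beta,n]}\Big],$$
and let $\omega=\omega_--\omega_+$. Neither measure charges the zeros of $q$. Both have total mass
$$G=\mathbb E\big[(N/Z)\psi'(N/Z)\big]=\begin{cases}\mathbb E\sin^2\phi&\text{for }\mathcal L_{\log},\\ \mathbb E[\sin^2\phi\cos^2\phi]&\text{for }\mathcal L_{\rm sq}.\end{cases}\tag{2}$$
In either case, $G=0$ exactly when the error is zero. Viewing the loss as a function of $q$, for any polynomial $r$ we have
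$$\frac{d}{d\epsilon}\mathcal L(q+\epsilon r)\Big|_{\epsilon=0}=2m\int\frac rq\,d\omega.\tag{3}$$

Because of LN, rescaling $q$ does not change the loss. Hence $\mathcal L(\theta)=F(s)$, where $s_i=\rho_i/(\mu_i+\rho_ib)$, and we may take $q=\prod_ig_i$ with $g_i(\lambda)=1+s_i(\lambda-b)$. Note that $\sigma_i=b-1/s_i$. Put $s_\alpha=1/(b-\alpha)$ and $s_\beta=1/(b-\beta)$.

**Lemma A.2.** *Fix $s_-\le0$ with $1+s_-(n-b)>0$. There is $s_+>s_\beta$ such that, on $[s_-,s_+]^k$,*
$$s_i\le s_\alpha\ \Rightarrow\ \partial_iF\le0,\qquad s_i\ge s_\beta\ \Rightarrow\ \partial_iF\ge0.$$
*Both conclusions are strict when $G>0$.*

*Proof.* By (3), $\partial_iF=2m\int(\lambda-b)/g_i\,d\omega$. If $s_i\le s_\alpha$, then $g_i>0$ on $[\alpha,n]$, except possibly for a zero at $\alpha$. The integrand has derivative $g_i^{-2}$, so it is strictly increasing. The first claim follows because $\omega_-$ lies to the left of $\omega_+$ and has the same mass.

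Now let $s_\beta\le s_i\le s_+\le2s_\beta$. Since $(\lambda-b)/g_i=(1-1/g_i)/s_i$,
$$\partial_iF=\frac{2m}{s_i}\Big(\int g_i^{-1}\,d\omega_+-\int g_i^{-1}\,d\omega_-\Big).$$
The second integral is nonpositive, since $g_i\le0$ on $[\alpha,\beta]$. For the first, we have $g_i\ge1$ on $[b,n]$ and $g_i^{2m-1}\ge-(s_+/s_\beta-1)$ on $(\beta,b)$. Uniformly over $[s_-,2s_\beta]^k$, the product $\prod_{j\ne i}g_j^{2m}$ is at least $c$ on $[b,n]$ and at most $C$ on $[\beta,n]$. For every prompt, (A3) then gives
$$\int_{(\beta,n]}\frac{q^{2m}}{g_i}\,d\nu\ge c\kappa-C(s_+/s_\beta-1).$$
This is positive when $s_+$ is close enough to $s_\beta$. ∎

**Lemma A.3.** *For $\theta\in\mathbb R^{4k}$ with $v_i^2\neq w_i^2$ and $\bar v_i^2\ne\bar w_i^2$, define*
$$D_i=v_i^2-w_i^2,\qquad \bar D_i=\bar v_i^2-\bar w_i^2,\qquad H_i=\|\theta_i\|^2-4\log|\bar v_i-\bar w_i|.$$
*On $\mathcal D$, their gradients are orthogonal to $\nabla\mathcal L$. Moreover, there is a continuous function $H_*$ such that $(\mu_i,\rho_i)\neq(0,0)$ if and only if $H_i>H_*(D_i,\bar D_i)$.*

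*Proof.* Drop the index. The gradient of $\mathcal L$ in this layer is
$$(w\,\partial_\rho\mathcal L,\ v\,\partial_\rho\mathcal L,\ \bar w\,\partial_\mu\mathcal L,\ \bar v\,\partial_\mu\mathcal L).$$
It is orthogonal to $\nabla D$ and $\nabla\bar D$. Its inner product with $\nabla H$ is
$$4\rho\,\partial_\rho\mathcal L+4(\mu-1)\partial_\mu\mathcal L+4\partial_\mu\mathcal L=4(\rho\,\partial_\rho\mathcal L+\mu\,\partial_\mu\mathcal L).$$
This vanishes because $\mathcal L$ is homogeneous of degree zero in $(\mu,\rho)$.

With $Y=\bar v^2+\bar w^2=\sqrt{\bar D^2+4(\mu-1)^2}$, we can write
$$H=\sqrt{D^2+4\rho^2}+Y-2\log\big(Y-2(\mu-1)\big).$$
For fixed $D$ and $\bar D$, we get $\partial_\rho H=4\rho/\sqrt{D^2+4\rho^2}$ and $\partial_\mu H=4\mu/Y$. So $(\mu,\rho)=(0,0)$ is the unique minimizer. Let $H_*$ be the value there. ∎

We use two standard facts.

- **Convergence** (Absil et al., 2005). Suppose the iterates of gradient descent stay in a compact subset of an open set on which $\mathcal L$ is real analytic, and each step lowers $\mathcal L$ by at least $\frac h2\|\nabla\mathcal L\|^2$. Then they converge to a critical point.
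- **Center-stable manifolds** (Shub, 1987, Theorem III.7; used in this way by Lee et al., 2016). Suppose the differential of a smooth local diffeomorphism at a fixed point has an eigenvalue of modulus greater than one. Then the fixed point has a neighborhood such that the points whose forward orbits stay in it form a null set.

**Lemma A.4.** *Let $s_-=\min\{0,\min_{\theta\in K,\,i}s_i\}$ and take $s_+$ from Lemma A.2. For all small $h$, gradient descent from any point of $K$ stays in $\mathcal D$, never increases the loss, and converges to a point of $\mathcal D$ with $s\in[s_-,s_+]^k$ and $\nabla F=0$. For almost every starting point, the limit also has $\nabla^2F\succeq0$.*

*Proof.* Let $J=(D_i,\bar D_i,H_i)_{i\in[k]}$. Choose a compact neighborhood $\mathcal N$ of $J(K)$ inside the open set where $D_i\bar D_i\ne0$ and $H_i>H_*(D_i,\bar D_i)$ for all $i$. Put
$$K'=\{\theta\in\mathcal D:\ J(\theta)\in\mathcal N,\ s\in[s_-,s_+]^k\}\supset K.$$
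This set is bounded, because $H_i\ge\|\theta_i\|^2-2\log(2\|\theta_i\|^2)$. At a limit point of $K'$ we still have $J\in\mathcal N$, and $(\mu_i,\rho_i)=t_i(1-s_ib,s_i)$ for some $t_i\ge0$ and $s_i\in[s_-,s_+]$. Lemma A.3 excludes $t_i=0$. Hence $K'$ is compact. On $K'$ we have $(v_i,w_i)\ne0$ and $(\bar v_i,\bar w_i)\ne0$, so $\nabla s_i\ne0$.

For small $h$, a step $\theta\mapsto\theta^+$ from $K'$ stays in a fixed compact neighborhood of $K'$ on which $\mathcal L$, $J$ and $s$ are smooth. Taylor's theorem and Lemma A.3 give
$$\mathcal L(\theta^+)\le\mathcal L(\theta)-\tfrac h2\|\nabla\mathcal L\|^2,\qquad \|J(\theta^+)-J(\theta)\|\le Ch^2\|\nabla\mathcal L\|^2,$$
$$s_i^+-s_i=-h\,\partial_iF\cdot\big(\|\nabla s_i\|^2+O(h)\big).$$
By the first two estimates, the total change of $J$ over any number of steps taken from $K'$ is at most $2Ch\max_K\mathcal L$. For small $h$, this keeps $J$ in $\mathcal N$.

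By the third estimate and Lemma A.2, $s_i$ moves by $O(h)$, cannot decrease on $[s_-,s_\alpha]$, and cannot increase on $[s_\beta,s_+]$. So it stays in $[s_-,s_+]$. By induction all iterates lie in $K'$, and they converge to a critical point.

For small $h$, the update map is a local diffeomorphism near $K'$. At a critical point whose Hessian has a negative eigenvalue, the differential of this map has an eigenvalue greater than one. Cover such points of $K'$ by countably many neighborhoods from the second fact above. An orbit converging to one of these points eventually enters one of countably many null sets. Preimages of null sets under local diffeomorphisms are null, so almost every limit has $\nabla^2\mathcal L\succeq0$.

Finally, $\theta\mapsto s$ is a submersion on $K'$, so both stationarity conditions pass to $F$. ∎

For the rest of this appendix, fix a limit with $\nabla F=0$, $\nabla^2F\succeq0$ and $G>0$.

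**Lemma A.5.** *The shifts are distinct points of $(\alpha,\beta)$, and*
$$\int f\,d\omega_-=\int f\,d\omega_+\quad\text{for all }f\in\operatorname{span}\Big\{1,\frac1{\lambda-\sigma_1},\dots,\frac1{\lambda-\sigma_k}\Big\}.\tag{4}$$

*Proof.* Lemma A.2 gives $s_\alpha<s_i<s_\beta$, that is, $\sigma_i\in(\alpha,\beta)$. Use the shifts as local coordinates and rescale $q$ to $\prod_i(\lambda-\sigma_i)$. Then (4) follows from (3), stationarity and the equality of masses.

Suppose two shifts equal $\sigma$. Moving them to $\sigma\pm t$ replaces $q$ by $q-t^2q/(\lambda-\sigma)^2$. By (3), the second derivative of the loss at $t=0$ is $-4m\int(\lambda-\sigma)^{-2}d\omega$, and this must be nonnegative. Therefore
$$\int\frac{\beta-\lambda}{(\lambda-\sigma)^2}\,d\omega=(\beta-\sigma)\int\frac{d\omega}{(\lambda-\sigma)^2}-\int\frac{d\omega}{\lambda-\sigma}\le0.$$
But the integrand on the left is nonnegative on $[\alpha,\beta]$ and negative on $(\beta,n]$. Since $G>0$, its integral against $\omega_--\omega_+$ is positive. This is a contradiction. ∎

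Apply the affine map that sends $[\alpha,\beta]$ to $[-1,1]$, and keep the same symbols. It sends $b$ to $\bar b=1+2\gamma$. Put $\Gamma=(\bar b+1)/(\bar b-1)=1+1/\gamma$. Order the shifts and add the endpoints:
$$-1=\sigma_0<\sigma_1<\dots<\sigma_k<\sigma_{k+1}=1.$$
For $0\le i\le k$, let $I_i=[\sigma_i,\sigma_{i+1}]$, let $\Delta_i$ be its length, and let $M_i=\max_{I_i}|q|$.

The alternation argument of de la Vallée Poussin (see Rivlin, 1990) gives an interval with $M_i\le q(\bar b)/T$. We need a version that also gains a factor $\Delta_i$, since shifts may be very close together.

**Lemma A.6.** *For some $i\in\{0,\dots,k\}$,*
$$\big(M_i/q(\bar b)\big)^m\le e\,k^2\,\Gamma\,\Delta_i\,T^{-m}.$$

*Proof.* Let $\mathcal Aq=(\lambda^2-1)q''+\lambda q'$, a polynomial of degree at most $k$. Let $\xi_i$ maximize $|q|$ on $I_i$. Then $\xi_0=-1$, $\xi_k=1$, and the signs of $q(\xi_i)$ alternate. We claim that
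$$\mathcal Aq(\xi_i)/q(\xi_i)\ge1/\Delta_i.\tag{5}$$
At $\pm1$ the left side is $\sum_{j=1}^k1/(1\mp\sigma_j)$, which gives (5). At an interior $\xi_i$ we have $q'=0$, so the left side is
$$(1-\xi_i^2)\sum_{j=1}^k(\xi_i-\sigma_j)^{-2}.$$
If $\xi_i\ge0$, then $1-\xi_i^2\ge1-\xi_i\ge\sigma_{i+1}-\xi_i$, and the term $j=i+1$ gives (5). If $\xi_i<0$, use the term $j=i$ in the same way.

At $\bar b$ we have $0<q'/q\le k/(\bar b-1)$ and $0\le q''/q\le k(k-1)/(\bar b-1)^2$. Thus $0<\mathcal Aq(\bar b)/q(\bar b)\le k^2\Gamma$. Set $\epsilon=1/(mk^2\Gamma)$ and $\tilde q=q+\epsilon\mathcal Aq$. Then $\tilde q$ alternates in sign at the points $\xi_i$, and
$$|\tilde q(\xi_i)|\ge M_i(1+\epsilon/\Delta_i),\qquad 0<\tilde q(\bar b)\le(1+1/m)\,q(\bar b).$$

Suppose that $|\tilde q(\xi_i)|>\tilde q(\bar b)/T$ for every $i$. Since $|T_k|\le1$ on $[-1,1]$, the polynomial $\tilde q-\tilde q(\bar b)T_k/T$ then strictly alternates in sign at the $\xi_i$. It has $k$ zeros in $(-1,1)$ and another at $\bar b$, which is impossible for a nonzero polynomial of degree at most $k$. Hence, for some $i$,
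$$M_i(1+\epsilon/\Delta_i)\le(1+1/m)\,q(\bar b)/T.$$
Raise this to the power $m$, and use $(1+1/m)^m\le e$ and $(1+\epsilon/\Delta_i)^m\ge m\epsilon/\Delta_i$. ∎

The last lemma shows that, at a stationary point, each single interval controls all of $G$.

**Lemma A.7.** *For every $i\in\{0,\dots,k\}$,*
$$G\le\frac{8k^2\Gamma}{\kappa^2\Delta_i^2}\Big(\frac{M_i}{q(\bar b)}\Big)^{2m}.$$

*Proof.* Consider
$$f_i(\lambda)=\frac{\lambda^2-1}{(\lambda-\sigma_i)(\lambda-\sigma_{i+1})},$$
with the common factor cancelled when $i=0$ or $i=k$. By partial fractions, (4) applies to $f_i$.

For $\lambda>1$ we have $f_i\ge(\lambda-1)/(\lambda+1)>0$, so $f_i\ge1/\Gamma$ for $\lambda\ge\bar b$. The function $q^{2m}$ increases on $[1,\infty)$. By (A3), eigenvalues at least $\bar b$ contribute at least $\kappa q(\bar b)^{2m}$ to $Z$, and the other eigenvalues contribute at most $(1-\kappa)q(\bar b)^{2m}$. So $\omega_+([\bar b,\infty))\ge\kappa G$, and
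$$\int f_i\,d\omega_+\ge\kappa G/\Gamma.$$

On $[-1,1]\setminus I_i$ we have $f_i\le0$. Using $\psi'\le1$ and $Z\ge\kappa q(\bar b)^{2m}$, we get
$$\int f_i\,d\omega_-\le\frac{M_i^{2m-1}}{\kappa\,q(\bar b)^{2m}}\,\sup_{I_i}|f_iq|.$$
Markov's inequality for polynomials of degree $k$ states that $|q'|\le2k^2M_i/\Delta_i$ on $I_i$. For $0<i<k$, bound $|q|$ by this slope times the distance to the nearer endpoint. The other endpoint is at distance at least $\Delta_i/2$, so $|f_iq|\le4k^2M_i/\Delta_i^2$. For $i\in\{0,k\}$, use the endpoint that is a zero of $q$ to get $|f_iq|\le4k^2M_i/\Delta_i\le8k^2M_i/\Delta_i^2$.

The two integrals are equal by (4), which proves the lemma. ∎

*Proof of Theorem 4.1.* Parts 1 and 2 follow from Lemmas A.1, A.4 and A.5. If $G>0$, apply Lemma A.7 to the interval given by Lemma A.6. This yields
$$G\le8e^2k^6\Gamma^3\kappa^{-2}T^{-2m}\le B_{k,m}.\tag{6}$$
The bound is trivial if $G=0$. By (2), this is part 3. ∎

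## B Proof of Theorem 4.2

Appendix A gives parts 1 and 2, and (6) now reads $\mathbb E[\sin^2\phi\cos^2\phi]\le B_{k,m}$. It remains to rule out outputs nearly orthogonal to $u_1$. We may assume that the error is positive, so $q$ can be taken monic with all zeros in $[\alpha,\beta]$.

For $\boldsymbol\lambda\in\Sigma$, put
$$x_q(\boldsymbol\lambda)=\max_{j\ge2}|q(\lambda_j)|/q(\lambda_1).$$
These functions are uniformly equicontinuous, because $\Sigma$ and the family of such polynomials are compact. Let $A=\min_j\langle a,u_j\rangle^2$. It is independent of $X$ and almost surely positive, and
$$A\,x_q^{2m}\le\tan^2\phi\le\frac{1-\kappa}{\kappa}\,x_q^{2m}.\tag{7}$$

Suppose $x_q$ takes a value in $[1,T^{1/4}]$ at some point of $\Sigma$. Then $x_q\in[T^{-1/2},T^{1/2}]$ on a ball about that point whose radius does not depend on $q$ or $m$. By compactness of the support, such balls have probability bounded below. Since $\sin^2\phi\cos^2\phi\ge\frac14\min\{\tan^2\phi,\cot^2\phi\}$, (7) gives $G\ge cT^{-m}$. This contradicts (6) for large $m$.

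As $\Sigma$ is connected, either $x_q<1$ on all of $\Sigma$, or $x_q>T^{1/4}$ on all of $\Sigma$. In the second case, (7) shows that the loss is at least
$$\mathbb E\Big[\frac{AT^{m/2}}{1+AT^{m/2}}\Big],$$
which tends to $1$. For large $m$ this is impossible, since the loss starts at or below $1-\kappa/2$ and never increases. In the first case, (7) gives $\cos^2\phi\ge\kappa$, so $\mathbb E\sin^2\phi\le B_{k,m}/\kappa$. ∎

## C Proof of Theorem 4.3

We derive scalar recursions and then treat the plateau and the escape in turn.

**Step 1: Recursions.** While $\rho\ge0$ and $\mu+\rho\underline\lambda>0$, the matrix $\mu I+\rho S$ is uniformly positive definite. The proof of the reduction to $\mathcal M$ in Lemma A.1 therefore applies. Let $r$ be the multiplicity of $\lambda_1$, and let $p_j\propto\langle a,u_j\rangle^2(\mu+\rho\lambda_j)^{2L}$ sum to one. The loss is $\mathbb E\sum_{j>r}p_j$. Differentiating gives $\partial_\rho\mathcal L=-\mu R$ and $\partial_\mu\mathcal L=\rho R$, where
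$$R=2L\,\mathbb E\sum_{i\le r<j}p_ip_j\frac{\lambda_1-\lambda_j}{(\mu+\rho\lambda_1)(\mu+\rho\lambda_j)}.$$
For $\rho>0$ we have $R=\Upsilon(\sigma)/\rho^2$, where $\Upsilon$ is positive and continuous on $\sigma<\underline\lambda$. As a function of the shift, the loss has derivative $-\Upsilon(\sigma)$. The constant of Wu et al. is $\Upsilon_1=\Upsilon(0)$.

Put $z_\pm=\bar v\pm\bar w$ and $D=v^2-w^2$, so that $\mu=1+(z_+^2-z_-^2)/4$. Write $\Delta$ for the increment in one step. Then
$$\Delta z_\pm=\mp h\rho R\,z_\pm,\qquad \Delta D=-(h\mu R)^2D,$$
$$\Delta\rho=h\mu R\sqrt{D^2+4\rho^2}+\rho(h\mu R)^2,\qquad \Delta\mu=-h\rho R(\bar v^2+\bar w^2)+(\mu-1)(h\rho R)^2.$$
In particular, $\mu$ starts at $1$ and never increases.

For $\delta=0$, Wu et al. (2026, Appendix A) prove that $\rho_t\uparrow\infty$ and $0\le D_t\le1$. Fix a large number $M$ and a step $t_0$ at which their trajectory has $\rho>M$. By continuity, for small $\delta$ our trajectory satisfies, at step $t_0$,
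$$\rho>M,\qquad |D|\le2,\qquad \delta\le z_-\le C_M\delta,\qquad |z_+|\le C_M\delta.$$
In the remaining steps, $h\rho R$ and $h|\mu|R$ are $O(1/\rho)$ and $\rho$ stays large. So $|D|$ and $|z_+|$ do not increase.

**Step 2: Plateau.** Let $t_1$ be the first step with $\mu\le1-1/M$. Write $o_M$ for terms that vanish as $M\to\infty$, uniformly in $t$ and in small $\delta$. For $t_0\le t<t_1$, $\rho$ increases and $|\sigma|\le1/\rho\le1/M$. Hence
$$\Delta(\rho^2)=(4+o_M)h\Upsilon_1,\qquad \Delta\rho=(2+o_M)\,\Delta\log z_-.$$
These relations force $t_1<\infty$, and $z_-$ is of order $M^{-1/2}$ at $t_1$. Summing them gives
$$\rho_*:=\rho_{t_1}=(2+o_M)\log(1/\delta)+O_M(1),\qquad t_1=(1+o_M)t_\delta+O_M(\log(1/\delta)).$$
For $t_0<t<t_1$ we also have $|\sigma_t|\le1/\rho_t\le(h\Upsilon_1(t-t_0))^{-1/2}$. Taking $M$ large in terms of $\epsilon$ proves part 1.

**Step 3: Escape.** Let $\tau$ be the first step with $\sigma\ge\underline\lambda/2$. We show by induction that
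$$\rho_*/(1+\underline\lambda)\le\rho_t\le2\rho_*\qquad(t_1\le t<\tau).$$
While $\mu>0$, we have $0\le\Delta\rho\le3\Delta\log z_-$, and $z_-\le3$ after the step. So $\rho$ increases by $O_M(1)$ in total. Once $\mu\le0$, the recursions and the bound $\bar v^2+\bar w^2\ge2|\mu|$ give
$$-3h\rho R|\mu|\le\Delta\rho\le0,\qquad \Delta|\mu|\ge2h\rho R|\mu|.$$
Thus $\rho$ stays positive and does not increase, while $\rho+2|\mu|=\rho(1+2\sigma)$ does not decrease. This closes the induction.

Each step in $[t_1,\tau)$ therefore raises $\log z_-$ by at least $c/\rho_*$, while $z_-^2\le5+4|\mu|=O(\rho_*)$. It follows that
$$\tau-t_1=O_M(\rho_*\log\rho_*)=o(t_\delta).$$
Letting $\delta\to0$ and then $M\to\infty$ gives $\tau/t_\delta\to1$.

Each such step changes $\mu$ and $\rho$ by $O(1)$, and hence changes $\sigma$ by $O(1/\rho_*)$. So $\sigma_\tau\to\underline\lambda/2$. The loss at step $\tau$ tends to $\mathcal L_L^{(\infty)}-\int_0^{\underline\lambda/2}\Upsilon(\sigma)\,d\sigma$, which proves part 2. ∎

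## D Proof of Theorem 4.4

We use the classical extremal property of Chebyshev polynomials.

**Lemma D.1.** *If $\deg q\le k$, then $|q(b)|\le T\max_j|q(\zeta_j)|$. Equality holds only for multiples of $T_k\circ\ell^{-1}$.*

*Proof.* Let $L_j$ be the Lagrange basis at the points $\zeta_j$. The sign of $L_j(b)$ is $(-1)^j=T_k(\ell^{-1}(\zeta_j))$, so $\sum_j|L_j(b)|=T$. Both claims follow from $q(b)=\sum_jq(\zeta_j)L_j(b)$. ∎

By the Schur–Horn theorem, any $d\le n$ nonnegative numbers with sum $n$ form the spectrum of $XX^\top$ for some $X$ with unit columns. We apply a uniformly random orthogonal matrix to such an $X$.

*Part 1.* Take the spectrum $\{b,\zeta_0,\dots,\zeta_k\}$, with $\alpha,\beta,b$ scaled so that its sum is $k+2$. By Lemma D.1, some $j\ge2$ has $|q(\lambda_j)|\ge|q(b)|/T$. For a uniform query,
$$\mathbb P\big(\langle a,u_j\rangle^2\ge\langle a,u_1\rangle^2\ge\kappa\big)\ge\tfrac12-\sqrt{d\kappa}=\tfrac14.$$
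Conditioning on the second inequality only increases this probability. On this event $\tan^2\phi\ge T^{-2m}$, so $\sin^2\phi\ge T^{-2m}/2$.

*Part 2.* The polynomial $p=q^m$ has at most $L$ zeros, all real. Hence $\log|p(\lambda_1)/p(\lambda_2)|$ is a sum of at most $L$ translates of $g(t)=\log|t/(t-\gamma)|$, evaluated at $\lambda_1$. We have $|g(t)|\le2\gamma/|t|$ for $|t|\ge2\gamma$, and $\int_{-2\gamma}^{2\gamma}|g|=O(\gamma)$. Therefore
$$\mathbb E\,\big|\log|p(\lambda_1)/p(\lambda_2)|\big|\le CL\gamma\log(1/\gamma)\le\tfrac12$$
when $c$ is small. So $|p(\lambda_2)|\ge|p(\lambda_1)|/e$ with probability at least $1/2$. Independently, $\langle a,u_2\rangle^2\ge\langle a,u_1\rangle^2$ with probability $1/2$. Thus $\mathbb E\sin^2\phi\ge1/(4+4e^2)\ge1/34$. ∎

## E Proof of Theorem 4.5

Let $q_m$ be the learned polynomial. It cannot vanish at all $k+1$ points $\zeta_j$, so the support condition makes its error positive. We may therefore take $q_m$ monic with all zeros in $[\alpha,\beta]$. Let $q$ be any subsequential limit.

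Suppose $|q(\zeta_j)|/q(b)>1/T$ for some $j$. Choose $\vartheta\in(1/T,1)$ below this ratio. Along the subsequence, we eventually have $x_{q_m}\ge\vartheta$ on a fixed ball about a point of $\Sigma$. By (7), $\mathbb E\sin^2\phi\ge c\vartheta^{2m}$. This contradicts the bound $O(T^{-2m})$ of Theorems 4.1 and 4.2.

Hence $T\max_j|q(\zeta_j)|\le q(b)$, and Lemma D.1 shows that $q$ is a multiple of $T_k\circ\ell^{-1}$. This proves part 1.

It follows that $\max_{[\alpha,\beta]}|q_m|/q_m(b)\to1/T$. Since $q_m$ increases on $[b,\infty)$, each loop multiplies $\tan\phi$ by at most this ratio. This proves part 2. ∎
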